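# Sharp Noise Limits for Inverse Rendering of Lambertian Surfaces Under Ambient Light

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how accurately the albedo of a smooth, strictly convex Lambertian object of known shape can be separated from unknown distant lighting when the reflection equation is not truncated. Each image has a continuum of pixels and a worst-case error of at most ε. Each lighting has bounded power and a fixed positive ambient component. The albedo error is measured uniformly, up to scale, on the normals within 45° of the viewing direction. If the images extend to the silhouette, the smallest ambiguity left by any family of such lightings is of order $\varepsilon^{4/7}$. If a fixed band of grazing normals is missing, however thin, the order is $\varepsilon^{1/2}\log(1/\varepsilon)$. In particular, no number of images restores the linear stability of the spherical harmonic factorization. With a bounded number of images, the two ambiguities are at least of order $\varepsilon^{2/5}$ and $\varepsilon^{1/3}$. The lower bounds come from explicit pairs of scenes, and the matching upper bounds from two inequalities satisfied by every irradiance.**

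***Index Terms*— Inverse rendering, Lambertian surfaces, ambient light, attached shadows, stability, lower bounds, zonoids.**

## I. Introduction

Relighting a real object requires its texture to be separated from the light under which it was photographed. Nguyen and Do [1] studied this problem for a convex Lambertian object of known shape under several unknown distant lightings. By keeping finitely many spherical harmonics, they reduced it to a factorization $\boldsymbol Y=\boldsymbol{\Phi SX}$. For nonzero albedos and a lighting matrix of full row rank, they showed that the factorization is unique up to scale exactly when $\boldsymbol S$ has nonseparable full rank.

The reciprocal albedo then spans the kernel of a symmetric matrix that depends smoothly on $\boldsymbol Y$. Within that model, an image error of size $\varepsilon$ therefore causes an albedo error of size $O(\varepsilon)$.

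Real images do not lie in the model subspace. In [1] the difference is treated as an approximation noise. One may hope to remove that noise by using the exact reflection equation, and to keep the $O(\varepsilon)$ accuracy by taking enough images. We show that this is impossible in the presence of ambient light, and we find the accuracy that can be achieved.

The main contribution is a pair of sharp rates. Suppose that every lighting has a fixed ambient component, that the noise is bounded by $\varepsilon$ at each pixel, and that the observer knows the lightings only to be nonnegative and of bounded power. For the most favorable family of lightings, the ambiguity of the albedo on the central part of the object has the following order.

| Observed normals | Any number of images (sharp) | $J$ images (lower bound) |
|---|---|---|
| The whole visible hemisphere | $\varepsilon^{4/7}$ | $\varepsilon^{2/5}J^{-3/5}$ |
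| A fixed smaller cap | $\varepsilon^{1/2}\log(1/\varepsilon)$ | $\varepsilon^{1/3}J^{-2/3}$ |

The error is measured on the same region in both rows. Pixels next to the silhouette thus improve the exponent at points far away from it.

Sec. II discusses earlier work, and Sec. III fixes the notation. Sec. IV states the problem and the main theorem. Sec. V constructs the scenes that give the lower bounds, and Sec. VI proves the upper bounds. Sec. VII considers recovery and the number of images, and Sec. VIII concludes. Three auxiliary results are proved in the appendices.

## II. Related Work

Ramamoorthi and Hanrahan [2], [3] and Basri and Jacobs [4] described Lambertian reflection as a spherical convolution and computed its multipliers. Troccoli and Allen [5] used ratios of images to separate texture from light on a known shape, for point sources and for harmonic lighting.

The factorization of [1] was later studied as blind gain and phase calibration. Li, Lee and Bresler [6] found its optimal generic sample complexity, which is two images when pixels are plentiful. Noise bounds under random subspace models appear in [7], [8]. These results assume a known finite-dimensional model for the shading. Our results concern the equation that this model approximates.

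Belhumeur and Kriegman [9] studied the cone of images produced by all nonnegative lightings. Zhang *et al.* [10] considered lightings made of an ambient term and an arbitrary part of bounded power, and approximated the resulting cone by sampling point sources. We take both that class and that sampling from their work, where the albedo is known and the task is verification. Recent algorithms reduce the ambiguity between material and light by using shadows of external occluders [11] or several objects [12]. We know of no earlier sharp noise rate for the untruncated problem with unknown albedo.

An irradiance is the support function of a zonoid [13]. Testing zonoids by linear inequalities goes back at least to Witsenhausen [14], and Weil showed that zonoids have no local characterization [15], [16]. The gap between our two rates is a quantitative effect of a similar kind. We also use the classical facts that smooth even functions are differences of support functions of zonoids, and that linear maps preserve zonoids. Measuring a recovery problem by its least distinguishable pairs is standard in optimal recovery [17].

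## III. Preliminaries

### A. Lightings and Irradiances

Let $\mathbb S$ be the unit sphere of $\mathbb R^3$, and let $t_+=\max(t,0)$. A *lighting* is a finite nonnegative Borel measure $L$ on $\mathbb S$. Its *irradiance* is

$$F_L(X)=\int_{\mathbb S}(X\cdot\omega)_+\,dL(\omega),\qquad X\in\mathbb R^3. \tag{1}$$

This function is convex, positively homogeneous, and Lipschitz with constant $L(\mathbb S)$. We use the notation $F_\nu$ for signed measures as well.

Let $\sigma$ be the surface measure divided by $\pi$. Then $\sigma(\mathbb S)=4$ and $F_\sigma(X)=|X|$.

We need one published fact [3], [4]. If $h$ is a spherical harmonic of even degree $m$, then on $\mathbb S$

$$F_{h\sigma}=\kappa_m h,\qquad |\kappa_m|\ge c(1+m)^{-5/2}, \tag{2}$$

where $c>0$ is an absolute constant.

### B. Charts and Shadow Lines

The *standard chart* assigns to $x\in\mathbb R^2$ the normal $(x,1)/\langle x\rangle$, where $\langle x\rangle=\sqrt{1+|x|^2}$. Other charts are obtained by rotating the coordinates of $\mathbb R^3$. In a chart we write $F(x)$ for $F(x,1)$.

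Ambient light $\sigma$ has irradiance $\langle x\rangle$. A unit point source at $\omega=(\omega',\omega_3)$ has irradiance $\ell_\omega(x)_+$, where

$$\ell_\omega(x)=\omega'\cdot x+\omega_3 .$$

We call $\{\ell_\omega=0\}$ its *shadow line*.

The open disc with center $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$. Let $\Omega_R$ be the set of normals that corresponds to $B_R$ in the standard chart. Thus $\Omega_\infty$ is the visible hemisphere, and $\Omega_1$ consists of the normals within $45^\circ$ of the viewing direction.

## IV. Problem Statement

### A. From Scenes to Noisy Images

The object is smooth, strictly convex and viewed orthographically, so we identify pixels with normals. The observed region is $\Omega_R$, where $1<R\le\infty$. An albedo $\rho$ and lightings $\mathcal L=(L_1,\dots,L_J)$ produce the images

$$Y_j=\rho F_{L_j}+W_j,\qquad |W_j|\le\varepsilon\quad\text{on }\Omega_R. \tag{3}$$

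As in [1], the noise is deterministic.

*Definition 1:* A scene $(\rho,\mathcal L)$ is *admissible* if $1/2\le\rho\le2$ and $L_j(\mathbb S)\le8$ for all $j$. No regularity of $\rho$ is assumed.

*Definition 2:* For $0<\alpha\le1$, an *$\alpha$-design* is a finite family of lightings

$$L_j=\alpha\sigma+\mu_j,\qquad \mu_j\ge0,\quad\mu_j(\mathbb S)\le1 .$$

The measures $\mu_j$ may contain point sources, extended sources and singular parts of any kind.

### B. The Albedo Ambiguity

Write $\operatorname{osc}=\sup-\inf$. Since the albedo is defined only up to scale, we compare two albedos by

$$\operatorname{err}(\rho,\rho')=\operatorname{osc}_{\Omega_1}\log(\rho/\rho').$$

*Definition 3:* The *ambiguity* $\Delta_R(\varepsilon,\mathcal L)$ of a design $\mathcal L$ is the supremum of $\operatorname{err}(\rho,\rho')$ over all admissible scenes $(\rho,\mathcal L)$ and $(\rho',\mathcal L')$ such that

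$$|\rho F_{L_j}-\rho'F_{L'_j}|\le\varepsilon\quad\text{on }\Omega_R\text{, for all }j. \tag{4}$$

Let $\Delta_R(\varepsilon)$ be the infimum of $\Delta_R(\varepsilon,\mathcal L)$ over all $\alpha$-designs, with any number of images.

Two scenes that satisfy (4) can produce the same data (3). Every algorithm then has error at least $\operatorname{err}(\rho,\rho')/2$ on one of them. Conversely, any admissible scene that fits the data within $\varepsilon$ has error at most $\Delta_R(2\varepsilon,\mathcal L)$.

*Theorem 1: Fix $0<\alpha\le1$ and $1<R\le\infty$. For all sufficiently small $\varepsilon$,*

$$\Delta_R(\varepsilon)\asymp
\begin{cases}\varepsilon^{4/7},&R=\infty,\\[2pt]
\varepsilon^{1/2}\log(1/\varepsilon),&R<\infty,\end{cases}$$

*where the implied constants depend only on $\alpha$ and $R$.*

Theorem 1 follows from Theorems 2 and 3 below.

## V. Lower Bounds: Two Indistinguishable Scenes

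In this section $c$ and $C$ denote positive constants that depend only on $R$.

*Theorem 2: Let $0<\varepsilon\le\alpha\le1$ and $\bar\varepsilon=\varepsilon/\alpha$. For every $\alpha$-design with $J$ images, there are a smooth function $g:\Omega_R\to[3/4,4/3]$ and lightings $L'_j\ge\alpha\sigma/2$ of mass at most $8$ such that*

$$|gF_{L_j}-F_{L'_j}|\le\varepsilon/2\quad\text{on }\Omega_R\text{, for all }j, \tag{5}$$

*and*

$$\operatorname{osc}_{\Omega_1}\log g\ge c\,\alpha\cdot
\begin{cases}\bar\varepsilon^{4/7}+\bar\varepsilon^{2/5}J^{-3/5},&R=\infty,\\[2pt]
\bar\varepsilon^{1/2}\log(1/\bar\varepsilon)+\bar\varepsilon^{1/3}J^{-2/3},&R<\infty.\end{cases} \tag{6}$$

Given any texture $\rho$ with values in $[2/3,3/2]$, the albedo $\rho'=\rho/g$ is admissible and satisfies (4). Hence the right side of (6) is a lower bound for $\Delta_R(\varepsilon,\mathcal L)$.

### A. The Cost of a Perturbation

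We measure a change of irradiance by the ambient light needed to keep the lighting nonnegative.

*Definition 4:* For a function $f$ on $B_R$, let $\operatorname{cost}_R(f)$ be the infimum of all $M\ge0$ for which some signed measure $\nu$ satisfies

$$F_\nu=f\text{ on }B_R,\qquad \nu\ge-M\sigma,\qquad\nu(\mathbb S)\le4M.$$

The cost is subadditive and positively homogeneous. The next lemma shows where the two geometries differ.

*Lemma 1: Let $K\ge1$ and $0<r\le w\le K$. Let $(s,t)$ be orthonormal coordinates in the plane whose origin has norm at most $K$. Let $f=b(s/w,t/r)$, where $b\in C^4$ is supported in $[-4,4]^2$. Then*

$$\operatorname{cost}_R(f)\le C_{K,R}\,\|b\|_{C^4}\cdot
\begin{cases}w/r^3,&R=\infty,\\ 1/r^2,&R<\infty.\end{cases}$$

*Proof:* See Appendix A. □

For finite $R$, multiplying by a cutoff gives in particular

$$\operatorname{cost}_R(f)\le C\|f\|_{C^4(B_{2R})}. \tag{7}$$

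Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. The function $\zeta(z)=\psi(z)-\psi(z/2)$ is supported in $[1,4]$, and

$$\psi(t/\tau)=\sum_{r=\tau,2\tau,4\tau,\dots}\zeta(t/r). \tag{8}$$

We now begin the proof of Theorem 2. Choose finitely supported measures $\tilde\mu_j\ge0$ of mass at most one with $|F_{\mu_j}-F_{\tilde\mu_j}|\le\varepsilon/4$ on $\mathbb S$. It suffices to find $g$, with the stated range and oscillation, that has the following property:

**(P)** For each $j$, the function $(g-1)(\alpha\langle x\rangle+F_{\tilde\mu_j})$ is within $\varepsilon/4$ on $B_R$ of a function of cost less than $\alpha/2$.

Indeed, let $\nu_j$ represent that function with $M=\alpha/2$, and set $L'_j=L_j+\nu_j$. Then $L'_j\ge\alpha\sigma/2$ and $L'_j(\mathbb S)\le7$. Passing from the chart to the sphere divides errors by $\langle x\rangle\ge1$, so (5) holds.

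We give two constructions. For finite $R$, the better of the two yields (6).

### B. A Bump

Fix a smooth $b:\mathbb R^2\to[0,1]$ supported in $B_1$ with $b(0)=1$. For $w\le1/4$ and $x_0\in B_{1/2}$, put

$$g(x)=1+\gamma\,b\big((x-x_0)/w\big),\qquad\gamma=c_1\alpha w^2,$$

where $c_1\le1/8$ will be a small constant.

A given line meets $B(x_0,w)$ for at most a fraction $3w$ of the points $x_0\in B_{1/2}$. Sum over all sources of all $J$ lightings and average over $x_0$. This gives a center $x_0$ such that, in every $\tilde\mu_j$, the sources whose shadow lines meet $B(x_0,w)$ have total mass at most

$$m=\min(1,3Jw).$$

By Lemma 1 with $r=w$, the function $(g-1)\langle x\rangle$ has cost at most $C\gamma/w^2$. The same holds for $(g-1)(\ell_\omega)_+$ when the shadow line misses $B(x_0,w)$, because $(\ell_\omega)_+$ is then affine on that disc.

For each remaining source, write $\ell_\omega=|\omega'|t$, with the origin of $(s,t)$ at the point of the shadow line nearest to $x_0$. Replace $t_+$ by $t\psi(t/\tau)$. This changes $(g-1)t_+$ by at most $2\gamma\tau$.

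Now expand by (8). Only the terms with $r<2w$ meet the bump. Each has the form $\gamma r\,b_r(s/2w,t/r)$ with $\|b_r\|_{C^4}\le C$. By Lemma 1, their total cost is at most $C\gamma w/\tau^2$ if $R=\infty$, and at most $C\gamma/\tau$ if $R<\infty$.

These sources have mass at most $m$, so we choose

$$\tau=(mw^3)^{1/2}\quad(R=\infty),\qquad\qquad\tau=mw^2\quad(R<\infty).$$

In both cases the total cost for each $j$ is at most $C\gamma/w^2=Cc_1\alpha$. This is less than $\alpha/2$ when $c_1$ is small. The total error is at most

$$2m\gamma\tau=
\begin{cases}2c_1\alpha\,m^{3/2}w^{7/2},&R=\infty,\\ 2c_1\alpha\,m^2w^4,&R<\infty.\end{cases}$$

Using either $m\le1$ or $m\le3Jw$, we see that this error is at most $\varepsilon/4$ for

$$w=\tfrac14\max\big(\bar\varepsilon^{2/7},\bar\varepsilon^{1/5}J^{-3/10}\big)
\quad\text{and}\quad
w=\tfrac14\max\big(\bar\varepsilon^{1/4},\bar\varepsilon^{1/6}J^{-1/3}\big),$$

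respectively. Thus (P) holds, and $\operatorname{osc}_{\Omega_1}\log g\ge\gamma/2$. This gives every term of (6) except the logarithmic one.

### C. A Logarithmic Peak

Let $R<\infty$. Set $\tau=\bar\varepsilon^{1/2}$, $w=\tau^{1/10}$ and

$$g=1+c_1\alpha\tau\,u,\qquad u(x)=-\tfrac12\log(w^2+|x|^2).$$

For small $c_1$ we have $|g-1|\le1/4$ on $B_R$. Also $\operatorname{osc}_{B_1}u\ge\log(1/w)$, so $g$ has the required oscillation.

Derivatives of $u$ of order $k\ge1$ are $O(w^{-k})$. By (7), the product of $u$ with $\langle x\rangle$, or with an affine function with bounded coefficients, has cost at most $Cw^{-4}\le C/\tau$.

We claim that each $u\,(\ell_\omega)_+$ is within $C\tau$ on $B_R$ of a function of cost at most $C/\tau$. Given the claim, the total cost in (P) is at most $Cc_1\alpha$ and the error is at most $Cc_1\varepsilon$. Hence (P) holds for small $c_1$.

The claim needs proof only when the shadow line meets $B_R$. Choose coordinates with $\ell_\omega=|\omega'|t$ and $|x|^2=s^2+(t+t_0)^2$, where $|t_0|\le R$. Since $2t_+=t+|t|$, it is enough to treat $u|t|$. Put $q=s^2+t_0^2+w^2$. Then

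$$u|t|=-\tfrac12|t|\log q+t|t|\,h(s,t), \tag{9}$$

where $h=(u(s,t)-u(s,0))/t$ satisfies $|h|\le C/w$ and $\|h\|_{C^4}\le Cw^{-5}$.

Direct integration gives

$$\int_0^1\Big(\sqrt{t^2+y^2q}-|t|\Big)\frac{dy}y
=A-\tfrac12|t|\log q+|t|\big(\log(2|t|)-1\big), \tag{10}$$

where

$$A=\sqrt{t^2+q}-t\operatorname{arsinh}(t/\sqrt q).$$

The interval $0<y<\tau$ contributes $O(\tau)$ to the integral. Combining (9) and (10), we obtain on $B_R$

$$u|t|=Z-A+E+O(\tau),$$

where

$$Z=\int_\tau^1\sqrt{t^2+y^2q}\,\frac{dy}y,\qquad
E=t|t|h-|t|\big(\log(2|t|/\tau)-1\big).$$

We treat the three terms in turn.

*The term $Z$.* We have $\sqrt{t^2+y^2q}=|M_y(x,1)|$ for a $3\times3$ matrix $M_y$ of bounded norm. Moreover,

$$|M_yX|=\int(X\cdot M_y^T\omega)_+\,d\sigma(\omega).$$

Thus $Z$ is the irradiance of a nonnegative measure of mass at most $C\log(1/\tau)$, and its cost is at most $C/\tau$.

*The term $-A$.* Since $q\ge w^2$, we have $\|A\|_{C^4(B_{2R})}\le Cw^{-5}$. By (7), the cost of $-A$ is at most $C/\tau$.

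*The term $E$.* On $|t|\le2\tau$ we have $|E|\le C\tau$. We may therefore replace $E$ by $E\psi(|t|/\tau)$, multiplied by a cutoff that equals one on $B_R$ and is supported in $B_{2R}$. By (8), this is a sum of functions $b_r(s/3R,t/r)$ with $\tau\le r\le3R$ and

$$\|b_r\|_{C^4}\le C\big(r^2w^{-5}+r+r\log(r/\tau)\big).$$

Lemma 1 bounds their total cost by $C(w^{-5}\log(2/\tau)+1/\tau)\le C/\tau$.

This proves the claim and completes the proof of Theorem 2. □

## VI. Upper Bounds: Reading the Albedo on Shadow Lines

From now on, constants may depend on $\alpha$ and $R$, and $\varepsilon$ is sufficiently small.

*Theorem 3: Let $\mathcal L_\varepsilon$ consist of $\alpha\sigma$ and the lightings $\alpha\sigma+\delta_\omega$, where $\omega$ runs through a finite $\varepsilon$-net of $\mathbb S$. Then*

$$\Delta_\infty(\varepsilon,\mathcal L_\varepsilon)\le C\varepsilon^{4/7},\qquad
\Delta_R(\varepsilon,\mathcal L_\varepsilon)\le C\varepsilon^{1/2}\log(1/\varepsilon)\quad(1<R<\infty).$$

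A point source creates a crease of constant strength along its shadow line. A wrong albedo makes that strength vary, and the variation must be explained by additional light close to the source. We first express this as an inequality.

### A. Two Inequalities for Irradiances

Fix three smooth even functions:

- $\eta$ is supported in $[-2,2]$, equals one on $[-1,1]$, and has integral zero.
- $\eta_1\ge0$ is supported in $\{1/4\le|z|\le4\}$ and equals one on $\{1/2\le|z|\le3\}$.
- $\eta_2(z)=z^2(3-z^2)/(1+z^2)^3$.

Note that $\eta_1(0)=\eta_2(0)=0$ and $\eta_2''(z)=O(z^{-4})$.

Let $k\in C^2(\mathbb R)$ be supported in $[-1,1]$ with integral zero. For vectors $P,U,V\in\mathbb R^3$, define

$$\begin{aligned}
\mathcal AF&=\int_{-1}^1\int_{\mathbb R}k(s)\,\eta''(z)\,F(P+sU+zV)\,dz\,ds,\\
\mathcal BF&=\int_{-1}^1\int_{\mathbb R}\eta_1''(z)\,F(P+sU+zV)\,dz\,ds,\\
\mathcal CF&=\int_{-\pi/2}^{\pi/2}\int_{\mathbb R}\eta_2''(z)\,F(P\cos\theta+U\sin\theta+zV)\,dz\,d\theta.
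\end{aligned}$$

In our application $\mathcal A$ and $\mathcal B$ use a small patch of normals, whereas $\mathcal C$ uses the whole hemisphere.

*Proposition 1: Let $L$ be a lighting, and write $(p,u,v)=(P\cdot\omega,\,U\cdot\omega,\,V\cdot\omega)$. Then*

$$\mathcal BF_L=\int_{v\ne0}|v|\int_{-1}^1\eta_1\Big(\frac{p+su}v\Big)\,ds\,dL, \tag{11}$$

$$\mathcal CF_L=\frac{3\pi}2\int_{v\ne0}\frac{v^4(p^2+u^2)}{(p^2+u^2+v^2)^{5/2}}\,dL, \tag{12}$$

*and, with $C$ independent of $P,U,V$ and $L$,*

$$|\mathcal AF_L|\le C\|k\|_{C^2}\min(\mathcal BF_L,\ \mathcal CF_L). \tag{13}$$

*Proof:* See Appendix B. □

### B. Reduction to a Gradient Estimate

Suppose that the admissible scenes $(\rho,\mathcal L_\varepsilon)$ and $(\rho',\mathcal L')$ satisfy (4), and let $g=\rho/\rho'\in[1/4,4]$. Let $L'_0$ be the member of $\mathcal L'$ that corresponds to $\alpha\sigma$, and put

$$F_0=F_{L'_0},\qquad G(X)=\frac{F_0(X)}{\alpha|X|}.$$

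Then $|G-g|\le C\varepsilon$ on $\Omega_R$. It therefore suffices to bound $\operatorname{osc}_{B_1}G$.

For every $\omega\in\mathbb S$, the nearest point of the net supplies an irradiance $F$ of the second scene such that

$$|F(X)-F_0(X)-Q(X)|\le C\varepsilon|X|,\qquad Q(X)=G(X)(X\cdot\omega)_+, \tag{14}$$

whenever $X/|X|\in\Omega_R$.

The function $G$ is Lipschitz on $\mathbb S$ with a bounded constant. We write $|\nabla G|$ for its local Lipschitz constant. Fix a smooth radial probability density $\chi$ supported in $B_1$, and in any chart define

$$G_w(x)=\int\chi(\xi)\,G(x+w\xi)\,d\xi.$$

*Lemma 2: In every chart, for $|x|\le3$ and $0<w\le1/12$,*

$$|\nabla G(x)|\le C\Big(w+\sup_{B(x,3w)}|\nabla G_w|\Big).$$

*Proof:* See Appendix C. □

### C. The Local Estimate

*Lemma 3: In any chart, let $|x|\le3$ and $\sqrt\varepsilon\le w\le1/12$. Suppose that the normals of $B(x,12w)$ lie in $\Omega_R$, and that $G$ is $\lambda$-Lipschitz on this disc. Then*

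$$w|\nabla G_w(x)|\le C\sqrt{\varepsilon(1+\lambda/w)}. \tag{15}$$

*Proof:* Let $0<\tau\le w$. For a unit vector $e\in\mathbb R^2$ and $|y|\le w$, take

$$P=(x+ye^\perp,1),\qquad U=(we,0),\qquad V=(\tau e^\perp,0). \tag{16}$$

Let $\omega$ be the unit vector orthogonal to $P$ and $U$ with $V\cdot\omega>0$. Then $V\cdot\omega=\kappa\tau$ with $1/5\le\kappa\le1$. Use this $\omega$ in (14).

On each line $z\mapsto P+sU+zV$, replace $G$ by its value at $z=0$. Since $\int\eta''(z)z_+\,dz=1$ and $\int\eta_1''(z)z_+\,dz=0$, we get

$$\mathcal AQ=\kappa\tau\int k(s)G(P+sU)\,ds+O(\tau^2\lambda),\qquad\mathcal BQ=O(\tau^2\lambda). \tag{17}$$

Here and below $\|k\|_{C^2}\le C$. Applying (13) to $F$ and $F_0$, and using (14) twice, gives

$$|\mathcal AQ|\le C(\mathcal BF+\mathcal BF_0+\varepsilon)\le C(\mathcal BF_0+|\mathcal BQ|+\varepsilon). \tag{18}$$

Choose $k(s)=\partial_1\chi(s,y/w)$, which has integral zero. With this choice,

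$$w\,\partial_eG_w(x)=-\frac1w\int_{-w}^w\int k(s)G(P+sU)\,ds\,dy.$$

Let $\mathbb E$ denote the uniform average over $e$ and $y$. Equations (17) and (18) yield

$$w|\nabla G_w(x)|\le\frac C\tau\Big(\varepsilon+\tau^2\lambda+\mathbb E\,\mathcal BF_0+\mathbb E|\mathcal BQ|\Big). \tag{19}$$

It remains to estimate $\mathbb E\,\mathcal BF_0$. For a direction $\omega$ with $\omega'\ne0$, let $D(\omega)$ be the distance from $x$ to its shadow line. Put

$$N(r)=\int_{D\le r}|\omega'|\,dL'_0.$$

We have the identity

$$F_0(x+2re)+F_0(x-2re)-2F_0(x)=\int_{\omega'\ne0}\big(2r|\omega'\cdot e|-|\omega'|D\big)_+\,dL'_0.$$

The average of the right side over $e$ is at least $crN(r)$. On the left we use $F_0=\alpha G\langle\cdot\rangle$. This gives

$$N(r)\le C\Big(r+\sup_{B(x,2r)}|\nabla G|\Big),\qquad0<r\le1. \tag{20}$$

Only directions with $D\le6w$ contribute to (11). The argument of $\eta_1$ there is an affine function of $y$ with slope $1/\tau$, and $|v|\le\tau|\omega'|$. Hence

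$$\mathbb E\,\mathcal BF_0\le C\tau^2N(6w)/w\le C\tau^2(1+\lambda/w).$$

The right side of (19) is therefore at most $C(\varepsilon/\tau+\tau(1+\lambda/w))$. Taking $\tau=\sqrt{\varepsilon/(1+\lambda/w)}\le w$ proves (15). □

Iterating this estimate improves the Lipschitz constant of $G$.

*Lemma 4: Let $d(n)$ be the spherical distance from $n\in\Omega_R$ to the boundary of $\Omega_R$. Then*

$$|\nabla G(n)|\le C\varepsilon^{1/4}d(n)^{-3/4}. \tag{21}$$

*Proof:* Let $\Lambda(d)$ be the supremum of $|\nabla G(n)|$ over $d(n)>d$, and suppose that $\Lambda(d)\le\lambda$. Apply Lemmas 2 and 3 in the chart centered at a normal $n$ with $d(n)>d+15w$. The map from the chart to the sphere does not increase distances, so

$$\Lambda(d+15w)\le C_1\Big(w+w^{-1}\sqrt{\varepsilon(1+\lambda/w)}\Big),$$

where we may take $C_1\ge1$.

Set $w=C_2(\varepsilon/\lambda)^{1/3}$, with $C_2$ so large that $\sqrt2\,C_1C_2^{-3/2}\le1/4$. If $\lambda\ge C_3\varepsilon^{1/4}$ for a large enough $C_3$, then $C_1w\le\lambda/4$. It follows that

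$$\Lambda\big(d+15C_2(\varepsilon/\lambda)^{1/3}\big)\le\lambda/2 .$$

For bounded $\lambda$ and small $\varepsilon$, this $w$ lies in $[\sqrt\varepsilon,1/12]$, as the lemmas require.

Start from $\Lambda(0)\le C$ and halve $\lambda$ until it falls below $C_3\varepsilon^{1/4}$. The increments of $d$ grow geometrically, so the level $\lambda$ is reached at a distance at most $C(\varepsilon/\lambda)^{1/3}$. Thus

$$\Lambda(d)\le C\big(\varepsilon^{1/4}+\min(1,\varepsilon/d^3)\big).$$

Since $\min(1,a)\le a^{1/4}$, this implies (21). □

### D. Using the Whole Hemisphere

*Lemma 5: Let $R=\infty$. In the standard chart, let $|x|\le3$ and $\varepsilon^{2/7}\le w\le1/12$. If $G$ is $\lambda$-Lipschitz on $B(x,12w)$, then*

$$w|\nabla G_w(x)|\le C\Big(\varepsilon^{2/3}w^{-1/3}(1+\lambda/w)+\varepsilon^{7/12}w^{1/12}\Big). \tag{22}$$

*Proof:* By Lemma 4 we may assume $\lambda\le C\varepsilon^{1/4}$. Use the frames (16) with $\tau=(\varepsilon w)^{1/3}\le w$.

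The points $X=P\cos\theta+U\sin\theta+zV$ have $X_3=\cos\theta>0$, so (14) holds at all of them. Also $\int|\eta_2''(z)|(1+z^2)\,dz<\infty$. Consequently (18) and (19) hold with $\mathcal C$ in place of $\mathcal B$. We estimate the two new terms.

*The term $\mathcal CQ$.* The identities $X_3=\cos\theta$ and $X\cdot(e,-x\cdot e)=w\sin\theta$ imply $|X|\ge cw$. The function $G$ is homogeneous of degree zero, and $d(n)\ge n_3$. Lemma 4 therefore gives

$$|\nabla G(X)|\le C\varepsilon^{1/4}X_3^{-3/4}|X|^{-1/4}\le C\varepsilon^{1/4}w^{-1/4}(\cos\theta)^{-3/4}.$$

Since $\int\eta_2''(z)z_+\,dz=0$, we may subtract from $G$ its value at $z=0$ for each $\theta$. The last bound is integrable in $\theta$, and so

$$|\mathcal CQ|\le C\tau^2\varepsilon^{1/4}w^{-1/4}. \tag{23}$$

*The term $\mathbb E\,\mathcal CF_0$.* Let $\beta$ be the angle between $\omega'$ and $e^\perp$. The integrand of (12) is at most

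$$\frac{|\omega'|\,\tau^4\cos^4\beta}{\big((\pm D+y\cos\beta)^2+w^2\sin^2\beta+\tau^2\cos^2\beta\big)^{3/2}}. \tag{24}$$

Its integral over $y\in\mathbb R$ is at most $2|\omega'|\tau^4/(w^2\sin^2\beta+\tau^2\cos^2\beta)$. The average of $(w^2\sin^2\beta+\tau^2\cos^2\beta)^{-1}$ over $\beta$ is $1/(w\tau)$. Thus the average of (24) over $e$ and $|y|\le w$ is at most $|\omega'|\tau^3/w^2$. When $D\ge2w$, expression (24) is also at most $8|\omega'|\tau^4/D^3$. Therefore

$$\mathbb E\,\mathcal CF_0\le C\frac{\tau^3}{w^2}N(2w)+C\tau^4\sum_{r=2w,4w,\dots}\frac{N(2r)}{r^3}.$$

By (20), $N(2w)\le C(w+\lambda)$. Moreover, $N(r)\le C(r+\varepsilon^{1/4})$ for all $r$. This follows from (20) and Lemma 4 when $r\le1$, and from the mass bound when $r>1$. The second term is thus at most

$$C\,\frac{\tau^3}w\cdot\frac\tau w\Big(1+\frac{\varepsilon^{1/4}}w\Big)\le C\,\frac{\tau^3}w,$$

because $\tau/w\le\varepsilon^{1/7}$ and $\varepsilon^{1/4}/w\le\varepsilon^{-1/28}$. We conclude that

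$$\mathbb E\,\mathcal CF_0\le C\frac{\tau^3}w(1+\lambda/w)=C\varepsilon(1+\lambda/w). \tag{25}$$

Substituting (23) and (25) into the $\mathcal C$ version of (19) gives (22). □

*Lemma 6: If $R=\infty$, then $|\nabla G|\le C\varepsilon^{2/7}$ on $B_2$.*

*Proof:* Suppose that $|\nabla G|\le\lambda$ on $B_a$, where $a\le3$ and $C_4\varepsilon^{2/7}\le\lambda\le C\varepsilon^{1/4}$. Put $w=c_2\lambda$, where $c_2C_4\ge1$. By Lemmas 2 and 5, on $B_{a-15w}$ we have

$$\frac{|\nabla G|}\lambda\le Cc_2+C(c_2)\left[\Big(\frac{\varepsilon^{2/7}}\lambda\Big)^{7/3}+\Big(\frac{\varepsilon^{7/23}}\lambda\Big)^{23/12}\right].$$

Choose $c_2$ small and then $C_4$ large. Since $7/23>2/7$, the right side is at most $1/2$.

By Lemma 4 we may start with $a=3$ and $\lambda=C\varepsilon^{1/4}$. Halve $\lambda$ until it falls below $C_4\varepsilon^{2/7}$. The total loss of radius is $O(\varepsilon^{1/4})<1$. □

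### E. Summing Over Scales

*Proof of Theorem 3:* Let $w_0=\varepsilon^{2/7}$ if $R=\infty$, and $w_0=\varepsilon^{1/4}$ otherwise. Let $a=\min(1,(R-1)/2)$. By Lemma 6 or Lemma 4, $G$ is $Cw_0$-Lipschitz on $B_{1+a}$. In particular,

$$|G-G_{w_0}|\le Cw_0^2\quad\text{on }B_1.$$

Put $w_i=2^iw_0$ for $0\le i\le I$, where $a/40<w_I\le a/20$, and let

$$\beta_i=w_i\sup_{B_{1+w_I}}|\nabla G_{w_i}|.$$

Mollifications commute. Comparing both $G_{w_i}$ and $G_{w_{i+1}}$ with $(G_{w_i})_{w_{i+1}}$ therefore gives

$$|G_{w_i}-G_{w_{i+1}}|\le2\beta_i+\beta_{i+1}\quad\text{on }B_1.$$

Also $\operatorname{osc}_{B_1}G_{w_I}\le C\beta_I$. Hence

$$\operatorname{osc}_{B_1}G\le C\Big(w_0^2+\sum_{i=0}^I\beta_i\Big).$$

If $R<\infty$, Lemma 3 gives $\beta_i\le C\sqrt\varepsilon$, and there are $O(\log(1/\varepsilon))$ terms. If $R=\infty$, Lemma 5 gives

$$\sum_i\beta_i\le C\big(\varepsilon^{2/3}w_0^{-1/3}+\varepsilon^{7/12}\big)\le C\varepsilon^{4/7},$$

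since $7/12>4/7$. In both cases, $\operatorname{err}(\rho,\rho')\le4\operatorname{osc}_{B_1}G+C\varepsilon$ completes the proof. □

## VII. Computational Issues

The substitution $z=1/\rho$ used in [1] also linearizes the untruncated problem.

> **Algorithm 1** Recovery by Linear Feasibility
>
> **Inputs:** images $Y_1,\dots,Y_J$ on $\Omega_R$ and the noise level $\varepsilon$.
> **Output:** an albedo estimate $\hat\rho$.
>
> 1. Find $z:\Omega_R\to[1/2,2]$ and measures $\hat L_j\ge0$ of mass at most $8$ such that $|zY_j-F_{\hat L_j}|\le\varepsilon z$ on $\Omega_R$ for all $j$.
> 2. Return $\hat\rho=1/z$.

An admissible true scene is feasible. Every feasible point gives images within $2\varepsilon$ of the noiseless ones. By Theorem 3, Algorithm 1 attains the rates of Theorem 1 when the lightings are $\mathcal L_\varepsilon$, without being told what they are. The program is infinite-dimensional, and we do not analyze its discretization.

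An $\varepsilon$-net can be chosen with $O(\varepsilon^{-2})$ points, so polynomially many images suffice. They are also necessary.

*Corollary 1: Fix $\alpha$ and $R$. If $\alpha$-designs attain the rate of Theorem 1 up to a constant factor as $\varepsilon\to0$, then their numbers of images satisfy*

$$J\ge c\,\varepsilon^{-2/7}\quad(R=\infty),\qquad
J\ge c\,\varepsilon^{-1/4}\big(\log(1/\varepsilon)\big)^{-3/2}\quad(R<\infty).$$

*Proof:* Compare the terms of (6) that involve $J$ with the rates of Theorem 1. □

## VIII. Concluding Remarks

We have found the best worst-case accuracy with which albedo can be separated from arbitrary bounded lighting on the central part of a convex Lambertian object, when a fixed ambient component is present. It is of order $\varepsilon^{4/7}$ with the whole visible hemisphere, and of order $\varepsilon^{1/2}\log(1/\varepsilon)$ with a fixed smaller cap. The linear stability and the bounded number of images in the subspace formulation both depend on its restriction of the lighting.

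The exact dependence on $J$ remains open, since Corollary 1 does not match the $O(\varepsilon^{-2})$ images used in Theorem 3. Our results also do not cover independent random noise or the error at the silhouette itself.

## Appendix A: Proof of Lemma 1

Assume $\|b\|_{C^4}\le1$. Let

$$\tilde b(X)=|X_3|\,b(X_1/X_3,X_2/X_3),$$

extended by zero to $X_3=0$. This function is even and has bounded $C^4$ norm on $\mathbb S$. Let $\tilde b_m$ be its harmonic component of degree $m$. The standard bound $\|\tilde b_m\|_\infty\le C(1+m)^{1/2}\|\tilde b_m\|_2$, together with (2) and the Cauchy–Schwarz inequality, gives

$$\sum_{m\text{ even}}\frac{\|\tilde b_m\|_\infty}{|\kappa_m|}\le C\Big(\sum_m(1+m)^8\|\tilde b_m\|_2^2\Big)^{1/2}\le C.$$

Hence $\tilde b=F_{h_0\sigma}$ with $|h_0|\le C$.

Let $x_0$ be the origin and $e,e^\perp$ the axes of the coordinates $(s,t)$. Let $M$ have columns $(we,0)$, $(re^\perp,0)$ and $(x_0,1)$. Then $f(x)=\tilde b(M^{-1}(x,1))$.

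In the integral for $\tilde b$, substitute $\omega=M^T\xi/|M^T\xi|$. The Jacobian on the sphere is $wr/|M^T\xi|^3$, and homogeneity contributes another factor $1/|M^T\xi|$. We obtain $f=F_{h\sigma}$ with

$$|h(\xi)|\le\frac{Cwr}{\big(w^2(e\cdot\xi')^2+r^2(e^\perp\cdot\xi')^2+(x_0\cdot\xi'+\xi_3)^2\big)^2}. \tag{26}$$

The denominator is at least $c_Kr^4$. So $|h|\le C_Kw/r^3$, which proves the case $R=\infty$.

Now let $R<\infty$. Write $\xi=(e_\beta,-p)/\sqrt{1+p^2}$, where $e_\beta=e\cos\beta+e^\perp\sin\beta$. In these coordinates,

$$f(x)=\iint(e_\beta\cdot x-p)_+\,H(\beta,p)\,d\beta\,dp,\qquad H=\frac h{\pi(1+p^2)^2}.$$

Put $K'=R+2K$. For $|p|>K'$, (26) gives $|h|\le C$. For all $p$, it gives

$$|H(\beta,p)|\le H_*(\beta):=\frac{Cwr}{(w^2\cos^2\beta+r^2\sin^2\beta)^2},$$

and

$$\int_0^{2\pi}H_*\,d\beta=C\pi(r^{-2}+w^{-2})\le C'r^{-2}.$$

Add $H_*(\beta)$ to $H$ on $|p|\le K'$. The resulting measure is nonnegative there, is at least $-C\sigma$ elsewhere, and has total variation at most $Cr^{-2}$. On $B_R$ its irradiance exceeds $f$ by

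$$\frac12\int_0^{2\pi}H_*(\beta)(e_\beta\cdot x+K')^2\,d\beta.$$

This is a quadratic polynomial with coefficients $O(r^{-2})$. Multiply it by a cutoff equal to one on $B_R$, and apply the first part of the proof with both widths equal to $R$. The polynomial is then represented on $B_R$ by a density bounded by $Cr^{-2}$. Subtracting that density completes the proof. □

## Appendix B: Proof of Proposition 1

Let $\phi$ be any of $\eta,\eta_1,\eta_2$. Two integrations by parts, and the evenness of $\phi$, give

$$\int\phi''(z)(c+vz)_+\,dz=|v|\,\phi(c/v)\qquad(v\ne0).$$

The integral is zero when $v=0$. Put $a=p/v$ and $b=u/v$. By Fubini's theorem, each of the three functionals equals $\int_{v\ne0}|v|\,\Phi(a,b)\,dL$, where $\Phi$ is respectively

$$\begin{aligned}
\Phi_{\mathcal A}&=\int k(s)\,\eta(a+bs)\,ds,\\
\Phi_{\mathcal B}&=\int_{-1}^1\eta_1(a+bs)\,ds,\\
\Phi_{\mathcal C}&=\int_{-\pi/2}^{\pi/2}\eta_2(a\cos\theta+b\sin\theta)\,d\theta.
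\end{aligned}$$

This proves (11).

The last integrand is $\pi$-periodic, so $\Phi_{\mathcal C}$ depends only on $q=a^2+b^2$. We have

$$\eta_2(z)=-\frac1{1+z^2}+\frac5{(1+z^2)^2}-\frac4{(1+z^2)^3}$$

and

$$\int_{-\pi/2}^{\pi/2}\frac{d\theta}{y+q\cos^2\theta}=\frac\pi{\sqrt{y(y+q)}}.$$

This identity and its first two derivatives at $y=1$ give

$$\Phi_{\mathcal C}=\frac{3\pi}2\,\frac q{(1+q)^{5/2}},$$

which proves (12).

For (13), assume $\|k\|_{C^2}\le1$. The function $\Phi_{\mathcal A}$ is bounded and vanishes when $|a|>|b|+2$. For $|b|\ge1$, write

$$\Phi_{\mathcal A}=\frac1{|b|}\int k\Big(\frac{z-a}b\Big)\eta(z)\,dz.$$

Expand $k$ to first order at $-a/b$. Since $\int\eta=\int z\eta=0$, only the remainder survives, and $|\Phi_{\mathcal A}|\le C|b|^{-3}$. Hence, for all $a$ and $b$,

$$|\Phi_{\mathcal A}|\le C(1+q)^{-3/2}. \tag{27}$$

When $|a|+|b|\le1$, we have $\Phi_{\mathcal A}=\int k=0$. Together with (27), this shows that $|\Phi_{\mathcal A}|\le C\Phi_{\mathcal C}$.

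Finally, suppose that $\Phi_{\mathcal A}\ne0$. Then $\eta(a+bs)$ is not constant on $[-1,1]$. So $b\ne0$, and $1\le|a+bs_0|\le2$ for some $s_0\in[-1,1]$. It follows that $\eta_1(a+bs)=1$ whenever $|s-s_0|\le1/(2|b|)$, and thus

$$\Phi_{\mathcal B}\ge\min\big(1,1/(2|b|)\big).$$

By (27), $|\Phi_{\mathcal A}|\le C\Phi_{\mathcal B}$. Integrating both comparisons against the nonnegative measure $|v|\,dL$ proves (13). □

## Appendix C: Proof of Lemma 2

In a chart, $G=\phi F_0$ with $\phi(x)=1/(\alpha\langle x\rangle)$. Write $\delta_h^2f(x)=f(x+h)+f(x-h)-2f(x)$. Then

$$\delta_h^2G=\phi\,\delta_h^2F_0+F_0\,\delta_h^2\phi+\sum_\pm\big(\phi(x\pm h)-\phi(x)\big)\big(F_0(x\pm h)-F_0(x)\big).$$

The first term is nonnegative, and the others are $O(|h|^2)$ on $B_4$. Thus $\tilde G=G+C|\cdot-x|^2$ is convex on $B_4$. On $B(x,3w)$, the gradients of $\tilde G_w$ and $G_w$ differ by $O(w)$. It therefore suffices to prove that $|\nabla\tilde G(x)|\le C\lambda$, where

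$$\lambda=\sup_{B(x,3w)}|\nabla\tilde G_w|.$$

Let $m=\tilde G_w(x)$. By Jensen's inequality,

$$\tilde G\le\tilde G_w\le m+3w\lambda\quad\text{on }B(x,3w).$$

Since $m$ is an average of $\tilde G$ over $B(x,w)$, some $y$ in that disc has $\tilde G(y)\ge m$. For $z\in B(x,w)$, the point $2y-z$ lies in $B(x,3w)$. Convexity gives

$$\tilde G(z)\ge2\tilde G(y)-\tilde G(2y-z)\ge m-3w\lambda.$$

So $\tilde G$ oscillates by at most $6w\lambda$ on $B(x,w)$. Being convex, it is $12\lambda$-Lipschitz on $B(x,w/2)$. □

## References

[1] H. Q. Nguyen and M. N. Do, "Inverse rendering of Lambertian surfaces using subspace methods," *IEEE Trans. Image Process.*, vol. 23, no. 12, 2014.

[2] R. Ramamoorthi and P. Hanrahan, "A signal-processing framework for inverse rendering," in *Proc. SIGGRAPH*, 2001, pp. 117–128.

[3] R. Ramamoorthi and P. Hanrahan, "On the relationship between radiance and irradiance: Determining the illumination from images of a convex Lambertian object," *J. Opt. Soc. Amer. A*, vol. 18, no. 10, pp. 2448–2459, 2001.

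[4] R. Basri and D. W. Jacobs, "Lambertian reflectance and linear subspaces," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, no. 2, pp. 218–233, 2003.

[5] A. Troccoli and P. K. Allen, "Recovering illumination and texture using ratio images," in *Proc. 3DPVT*, 2006.

[6] Y. Li, K. Lee, and Y. Bresler, "Optimal sample complexity for blind gain and phase calibration," arXiv:1512.07293, 2015.

[7] Y. Li, K. Lee, and Y. Bresler, "Blind gain and phase calibration via sparse spectral methods," arXiv:1712.00111, 2017.

[8] S. Ling and T. Strohmer, "Self-calibration and bilinear inverse problems via linear least squares," *SIAM J. Imaging Sci.*, vol. 11, no. 1, 2018.

[9] P. N. Belhumeur and D. J. Kriegman, "What is the set of images of an object under all possible illumination conditions?" *Int. J. Comput. Vis.*, vol. 28, no. 3, pp. 245–260, 1998.

[10] Y. Zhang, C. Mu, H.-W. Kuo, and J. Wright, "Toward guaranteed illumination models for non-convex objects," arXiv:1307.1437, 2013.

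[11] D. Verbin, B. Mildenhall, P. Hedman, J. T. Barron, T. Zickler, and P. P. Srinivasan, "Eclipse: Disambiguating illumination and materials using unintended shadows," arXiv:2305.16321, 2023.

[12] P.-E. Barranger, R. Kawahara, and K. Nishino, "Compositional inverse rendering: Objects as imperfect light probes," arXiv:2612.27394, 2026.

[13] E. D. Bolker, "A class of convex bodies," *Trans. Amer. Math. Soc.*, vol. 145, pp. 323–345, 1969.

[14] H. S. Witsenhausen, "Metric inequalities and the zonoid problem," *Proc. Amer. Math. Soc.*, vol. 40, pp. 517–520, 1973.

[15] W. Weil, "Blaschkes Problem der lokalen Charakterisierung von Zonoiden," *Arch. Math.*, vol. 29, 1977.

[16] F. Nazarov, D. Ryabogin, and A. Zvavitch, "On the local equatorial characterization of zonoids and intersection bodies," *Adv. Math.*, vol. 217, 2008.

[17] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, no. 1, pp. 238–270, 1994.
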